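# THE MODIFIED BENTLER-WOODWARD PROCEDURE CAN MISS THE GREATEST LOWER BOUND TO RELIABILITY FROM EVERY START WITH UNIT ROWS

Claude

*Autonomous unpublished manuscript*

The modified Bentler-Woodward procedure seeks the greatest lower bound to reliability by replacing the rows of a matrix in turn. The recommended response to a nonoptimal limit is a restart. We show that restarts can be useless. For a positive definite covariance matrix of four variables, with one zero covariance, the procedure in its natural order converges to .886 from every starting matrix with rows of unit length, whatever its rank. The correct value exceeds .998. Other matrices defeat all starts with rows up to a prescribed length, or cause an error arbitrarily close to one for all unit-row starts in which two specified rows are not nearly equal. Conversely, for a positive definite matrix and a nonsingular start, the procedure is proved correct if there are at most three variables, or if each variable has a nonzero covariance with the one visited next. The latter result yields a repair that needs neither a step size nor randomization.

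Key words: minimum trace factor analysis, Heywood case, mixing method, saddle point, global convergence.

## 1. Introduction

Let $\Sigma$ be an $n\times n$ covariance matrix. Constrained minimum trace factor analysis (CMTFA) asks for the diagonal matrix $\Sigma_e$ of largest trace such that $\Sigma_e$ and $\Sigma-\Sigma_e$ are Gramian (positive semidefinite). The solution $\Sigma_e^*$ determines the greatest lower bound (g.l.b.) to reliability [Jackson & Agunwamba, 1977],

$$\rho=1-\frac{\operatorname{tr}\Sigma_e^*}{1'\Sigma1}.\tag{1}$$

Allowing negative entries in $\Sigma_e$ gives minimum trace factor analysis (MTFA).

Let $M$ be the set of $n\times r$ matrices $T$ whose rows $t_1',\dots,t_n'$ have length at least one, and let $L$ be the subset with rows of length one. Ten Berge, Snijders and Zegers [1981] proved that the CMTFA and MTFA solutions are unique, and that

$$\operatorname{tr}\Sigma_e^*\le f(T)=\operatorname{tr}T'\Sigma T\qquad(T\in M),\tag{2}$$

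with equality at the minimum when $r=n$. Thus every $T\in M$ yields a coefficient $\rho(T)=1-f(T)/1'\Sigma1$ that is at most $\rho$. To minimize $f$ they adapted a method of Bentler and Woodward [1980]. A cycle of this modified Bentler-Woodward procedure (MBWP) replaces $t_i$, for $i=1,\dots,n$, by $h_i/\gamma_i$, where

$$h_i=-\sum_{j\ne i}\sigma_{ij}t_j,\qquad \gamma_i=\min(\sigma_{ii},|h_i|).\tag{3}$$

If $h_i=0$ the row is merely normalized. Taking $\gamma_i=|h_i|$ instead gives Bentler's [1972] method for MTFA, which works in $L$.

Ten Berge et al. showed that $f$ converges under the MBWP and that a nonoptimal limit can be recognized from an eigenvalue. They advised restarting in that event, and reported that a sufficiently large starting rank avoided the event in practice. This raises the question whether their theory can be strengthened to a guarantee of reaching $\rho$.

Later work would suggest so. Bentler's method is known in optimization as the mixing method. Wang, Chang and Kolter [2017] proved that a damped version of it reaches the optimum from almost every start, for almost every $\Sigma$, if $r>\sqrt{2n}$. For the undamped method they obtained convergence to critical points, assuming that the $|h_i|$ stay away from zero. Erdogdu, Ozdaglar, Parrilo and Vanli [2018] gave rates for random and greedy choices of rows. The nonoptimal local minima of O'Carroll, Srinivas and Vijayaraghavan [2022] require $r\le n/2$, so they say nothing against a large starting rank. The negative result closest to ours is that of Nouiehed, Lee and Razaviyayn [2018], who constructed a function on a half-plane for which projected gradient descent goes to a saddle point from a small box of starts.

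We show that the MBWP can go to a saddle point from *all* of $L$, for every $r\ge2$. Section 2 collects the tools. Section 3 constructs a family of matrices on which one cycle reduces $T$ to rank one, and Section 4 derives the counterexamples. Section 5 shows that they cannot have fewer variables or fewer zero covariances, by means of a global convergence theorem that also covers the undamped method of Bentler. Exact arithmetic is assumed throughout.

## 2. Some Preliminary Facts

From here on $\Sigma$ is positive definite and $\Sigma_0=\Sigma-\operatorname{diag}\Sigma$. The number of columns $r$ is unrestricted, and $\|\cdot\|$ is the Frobenius norm.

### Lemma 2.1. A Replacement Reduces $f$ by at Least $\gamma_i$ Times Its Squared Length

*Proof.* As a function of row $i$, $f$ equals $\sigma_{ii}|t_i|^2-2t_i'h_i$ plus a constant. Replacing the row $s$ by $t=h_i/\gamma_i$ therefore reduces $f$ by

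$$\gamma_i|s-t|^2+(\sigma_{ii}-\gamma_i)(|s|^2-|t|^2).\tag{4}$$

If $\gamma_i<\sigma_{ii}$ then $|t|=1\le|s|$, so the second term is nonnegative. □

### Lemma 2.2. A Fixed Point With a Gramian Reduced Matrix Is Optimal

This is the criterion of ten Berge et al. [1981]. Call a diagonal matrix $\Gamma$ *admissible* at $T\in M$ if its entries satisfy $\gamma_i\le\sigma_{ii}$, with equality whenever $|t_i|>1$. The divisors last used for the rows of $T$ form such a matrix. Put $S=\Sigma_0+\Gamma$ and $\Delta=\operatorname{diag}\Sigma-\Gamma$. If $ST=0$ and $S$ is Gramian, then $T$ minimizes $f$ and $\Delta=\Sigma_e^*$.

*Proof.* Admissibility alone gives

$$f(X)\ge\operatorname{tr}X'SX+\operatorname{tr}\Delta\qquad(X\in M),\tag{5}$$

with equality at $X=T$. If $ST=0$ then $f(T)=\operatorname{tr}\Delta$. Since $\Delta$ and $\Sigma-\Delta$ are Gramian, both claims follow from (2). □

### Lemma 2.3. The Residual $ST$ Controls $f$ Locally

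For every $\bar T\in M$ there are $C>0$ and $\theta\in(0,1)$ such that

$$|f(T)-f(\bar T)|^\theta\le C\,\|(\Sigma_0+\Gamma)T\|\tag{6}$$

for all $T\in M$ near $\bar T$ and all $\Gamma$ admissible at $T$.

*Proof.* We use the Łojasiewicz inequality of Bolte, Daniilidis and Lewis [2007, Theorem 3.1]. If a subanalytic function $F$ has a closed domain and is continuous on it, then near a critical point $\bar T$ some power $|F(T)-F(\bar T)|^\theta$, with $\theta<1$, is at most a constant times the norm of any limiting subgradient at $T$. Near a noncritical point the same is trivially true, and $\theta$ may be taken positive. Let $F=f$ on $M$ and $F=\infty$ elsewhere. This function is semialgebraic, and by (5) the matrix $2(\Sigma_0+\Gamma)T$ is a subgradient at $T$. □

### Lemma 2.4. Coordinate Minimization of a Non-Gramian Form Diverges, Also Under Vanishing Perturbations

Let $S$ be symmetric and non-Gramian, with a positive diagonal. Let $i_1,\dots,i_p$ be a list containing every index, and let $P$ be the linear map that minimizes $x'Sx$ over these coordinates in succession. If $P_N\to P$, then there are $N_1$ and $x$ such that $P_N\cdots P_{N_1}x$ is unbounded as $N\to\infty$. The unperturbed statement is classical [Reich, 1949], and Wang et al. [2017] used it to establish the instability of nonoptimal points.

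*Proof.* Put $Q(x)=-x'Sx$, and let $D$ be the sum of the absolute coordinate changes on the way from $x$ to $Px$. A change in coordinate $i$ raises $Q$ by $s_{ii}$ times its square. Hence $Q(Px)\ge Q(x)+D^2\min_i s_{ii}/p$.

Directly after such a change, the current vector $y$ satisfies $(Sy)_i=0$ and $|y-x|\le D$. Thus $|Sx|$ is at most a constant times $D$. Writing $S^+$ for the Moore-Penrose inverse, we see that $|Q(x)|=|(Sx)'S^+(Sx)|$ is at most a constant times $D^2$. Consequently, for some $\kappa>0$ and all $x$,

$$Q(Px)\ge(1+2\kappa)Q(x)+\kappa D^2,\qquad |Px|^2\le(1+\kappa)|x|^2+(1+\kappa^{-1})D^2.\tag{7}$$

Choose $\varepsilon>0$ so small that $\varepsilon(1+\kappa^{-1})\le\kappa$ and that the cone $\{x\mid Q(x)\ge\varepsilon|x|^2\}$ contains a nonzero vector. For unit vectors in the cone, (7) gives

$$Q(Px)-\varepsilon|Px|^2\ge\kappa\varepsilon,\qquad Q(Px)-(1+\kappa)Q(x)\ge\kappa\varepsilon .$$

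For all large $N$, both left-hand sides remain positive on these unit vectors when $P$ is replaced by $P_N$. Each such $P_N$ maps the cone into itself and multiplies $Q$ there by at least $1+\kappa$. □

## 3. A Family of Matrices on Which the MBWP Loses Rank

When $|h_i|\ge\sigma_{ii}$, the divisor in (3) does not depend on $T$. This is the step that prevents negative error variances. It also permits an exact cancellation to occur for a whole region of starting matrices at once.

Take positive numbers $\eta,d,\tau,\lambda$ with $d\eta>1$ and $\lambda>1$, and define

$$a=1+d\eta^2,\quad b=1+d,\quad c=d\eta-1,\quad e=ab/c,\quad m=e/\lambda.\tag{8}$$

Since $ab-c^2=d(1+\eta)^2$, we have $e>c$. The quadratic form

$$q(u)=(u_1-u_3+u_4)^2+d(u_2-\eta u_3-u_4)^2+m(\lambda u_3-u_4)^2+\tau u_3^2\tag{9}$$

is positive definite. Given positive scale factors $\ell_1,\dots,\ell_4$ with $\ell_3=1$, define $\Sigma$ by $x'\Sigma x=q(\ell_1x_1,\dots,\ell_4x_4)$. Its only zero covariance is $\sigma_{12}$.

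The vector $u=s(1-\lambda,\ \eta+\lambda,\ 1,\ \lambda)$ annihilates the first three terms of (9). For a large enough $s$, independent of $\tau$, it satisfies $|u_i|\ge\ell_i$ for all $i$. From (2) we obtain

$$\operatorname{tr}\Sigma_e^*\le s^2\tau,\tag{10}$$

so the g.l.b. tends to one as $\tau\to0$.

To follow the MBWP, we now let $u_i$ denote the vector $\ell_it_i$. The procedure replaces $u_i$ by $v_i$, lengthened to $\ell_i$ if it is shorter, where

$$
\begin{aligned}
v_1&=u_3-u_4, & v_3&=\frac{u_1+d\eta u_2+(e-c)u_4}{a+e\lambda+\tau},\\
v_2&=\eta u_3+u_4, & v_4&=\frac{-u_1+du_2+(e-c)u_3}{b+m}.
\end{aligned}\tag{11}
$$

Define

$$\xi=\frac{m(\lambda-1+\ell_1)}{1+m},\qquad W=1-\ell_1+\xi.\tag{12}$$

Then $\xi=m(\lambda-W)=e-mW>0$. Since $m<e$, it follows that

$$eW+\xi\le e\lambda,\qquad e+bW-\xi=(b+m)W.\tag{13}$$

**Theorem 1.** *Let the parameters satisfy*

$$\ell_4\le W<1,\qquad \ell_2\le\eta+\ell_4.\tag{14}$$

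*Let the starting matrix in $M$ satisfy, with $g=cu_3+bu_4$,*

$$|u_3-u_4|\ge\ell_1,\qquad|\eta u_3+u_4|\ge\ell_2,\qquad 0<|g|\le c+bW-\xi.\tag{15}$$

*Then $T$ has rank one after every cycle of the MBWP, the $|h_i|$ stay bounded away from zero, and $(u_1,\dots,u_4)$ converges to $(\ell_1z,\ (\eta+W)z,\ z,\ Wz)$, where $z=g/|g|$. The limit of $f$ is*

$$f_\infty=\frac{m(\lambda-1+\ell_1)^2}{1+m}+\tau.\tag{16}$$

*Proof.* By (15), the first two replacements give $u_1=v_1$ and $u_2=v_2$. After them we have

$$u_1+d\eta u_2+(e-c)u_4=au_3+eu_4=(a/c)g,\qquad -u_1+du_2=g.\tag{17}$$

Thus $v_3$ is a positive multiple of $z$. By (15) and (13) its length is at most $(a+eW)/(a+e\lambda)\le1$, so $u_3$ becomes $z$. Next,

$$v_4=\frac{|g|+e-c}{b+m}\,z,$$

and the coefficient lies in $(0,W]$ for the same reasons. The first cycle therefore ends with

$$u_3=z,\qquad u_4=wz,\qquad\ell_4\le w\le W.\tag{18}$$

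Rows 1 and 2 are overwritten in the next cycle before they are used, so (18) is all that matters from here on. The rank statement needs one qualification, as does its summary in Section 1: after the first cycle only rows 3 and 4 need be proportional, and the whole of $T$ has rank one from the second cycle on.

Consider any cycle that begins with (18), and put $y=\max(0,\ell_1-1+w)$. By (12),

$$0\le\xi-y\le W-w.\tag{19}$$

Since $w<1$ and $\eta+w\ge\ell_2$, the cycle gives $u_1=(1-w+y)z$ and $u_2=(\eta+w)z$. Then

$$v_3=\frac{a+ew+y}{a+e\lambda+\tau}\,z.$$

This coefficient lies in $(0,1]$ by (13), so $u_3$ remains $z$. Finally $v_4=\varphi z$, where

$$\varphi=\frac{e+bw-y}{b+m}\ge\frac{mW}{b+m}>0.$$

From (13), (19) and $b>1$ we get

$$0\le W-\varphi=\frac{b(W-w)-(\xi-y)}{b+m}\le\frac{b}{b+m}(W-w).\tag{20}$$

The new $w$ is $\max(\ell_4,\varphi)$. Hence (18) persists and $w\to W$. The expressions above, together with $|v_1|\ge1-W$, bound all $|v_i|$ away from zero. At the limit, (9) equals $\xi^2+\xi^2/m+\tau$, which is (16). □

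The first term of (16) is positive and does not involve $\tau$. In view of (10), the limit is nonoptimal for all small $\tau$.

## 4. Starting Matrices and Restarts

Consider the positive definite matrix

$$\Sigma=\begin{pmatrix}169&0&-195&26\\0&507&-585&-78\\-195&-585&2820.01&-180\\26&-78&-180&46\end{pmatrix}.\tag{21}$$

**Theorem 2.** *The g.l.b. of (21) exceeds .998. For every $r$ and every start in $L$, the MBWP converges to a matrix of the form*

$$T=\left(1,\ \tfrac{499}{221},\ 1,\ \tfrac{122}{17}\right)'z',\qquad|z|=1,\tag{22}$$

*for which $\rho(T)=.886\ldots$*

*Proof.* The sum of the elements of (21) is $1518.01$. The single column $(-1,31,13,104)'$ belongs to $M$ and gives $f=1.69$, so $\rho>.998$.

Apart from a factor 225, which does not affect the iterations, (21) is the matrix of Section 3 with

$$\eta=1,\quad d=3,\quad\lambda=\tfrac{16}{15},\quad\ell_1=\ell_2=\tfrac{13}{15},\quad\ell_4=\tfrac2{15},\quad\tau=\tfrac1{22500}.$$

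Here $a=b=4$, $c=2$, $e=8$, $m=15/2$, $\xi=14/17$ and $W=244/255$, so (14) holds. Every start in $L$ has $|u_3\pm u_4|\ge13/15$ and $22/15\le|g|\le38/15$, while $c+bW-\xi>5$. Theorem 1 now gives (22), with $f=2940/17+.01$. □

For $r\ge2$ the limit (22) is not a local minimum. Its matrix $S$ is non-Gramian by Lemma 2.2. Since $T$ has rank one, the curve in equation (13) of ten Berge et al. [1981] lowers $f$ at second order. Their eigenvalue test detects the failure, but every restart in $L$ returns to the same saddle point, up to rotation. The original procedure of Bentler and Woodward behaves identically, because it differs from the MBWP only when some $h_i$ vanishes.

One might try longer starting rows. No example can defeat all of $M$, which contains the minimizer, but any bounded part of $M$ can be defeated. The error can also be nearly as large as the range of a reliability coefficient.

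**Theorem 3.** *(a) For every $R\ge1$ there is a positive definite $4\times4$ matrix on which the MBWP converges to a nonoptimal point from every start with row lengths in $[1,R]$.*

*(b) For every $\varepsilon\in(0,1)$ there is a positive definite $4\times4$ matrix with $\rho>1-\varepsilon$ on which the MBWP converges to a coefficient below $\varepsilon$ from every start in $L$ with $|t_3-t_4|\ge\varepsilon$.*

*Both matrices have exactly one zero covariance, and $r$ is arbitrary.*

*Proof.* In both parts take $\eta\le1$, $d=2/\eta$ and $\ell_1\le1/2$. Then $c=1$, $b=1+2/\eta$ and $e=(1+2\eta)b$. Choose $\lambda>1$ such that $m=e-\ell_1/2$. From (12),

$$0<1-W=\ell_1-\xi=\frac{\ell_1}{2(1+m)}\le\frac{\ell_1}{2b}\le\frac\eta8.\tag{23}$$

It follows that $c+bW-\xi\ge1+b-3\ell_1/2>b$. The last condition in (15) therefore holds whenever $0<|g|\le b$.

For (a), take $\eta=1/R$, $\ell_1=1/2$, $\ell_2=\eta/2$ and $\ell_4=1/(2bR)$, which satisfy (14). Each start under consideration has $1\le|u_3|\le R$ and $|u_4|\le1/(2b)\le\eta/4$. Hence

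$$|u_3-u_4|\ge\tfrac34,\qquad|\eta u_3+u_4|\ge\tfrac34\eta,\qquad\tfrac12\le|g|\le R+\tfrac12<b.$$

Theorem 1 applies, and (16) exceeds the bound (10) for small $\tau$.

For (b), take $\ell_1=\varepsilon/2$, $\eta<\varepsilon/2$, $\ell_2=1-2\eta$ and $\ell_4=1-\eta$. Again (14) holds. The starts under consideration satisfy

$$|u_3-u_4|\ge\varepsilon-\eta>\ell_1,\qquad|\eta u_3+u_4|\ge\ell_2,\qquad 0<b\ell_4-1\le|g|\le b\ell_4+1<b,$$

so Theorem 1 applies. Furthermore,

$$1'\Sigma1=(\ell_1-\eta)^2+8\eta+m(\lambda-1+\eta)^2+\tau.\tag{24}$$

As $\eta\to0$ we have $m\eta\to2$ and $\lambda-1=\ell_1/(2m)=O(\eta)$. With $\tau$ omitted, (16) and (24) therefore both tend to $\ell_1^2$. Fix $\eta$ so that their ratio exceeds $1-\varepsilon$. For small $\tau>0$ the ratio still exceeds $1-\varepsilon$, and (10) gives $\rho>1-\varepsilon$. □

The starts in (b) include the identity matrix and every other matrix with orthonormal rows.

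The cancellation (17) requires an exact relation among the covariances. Once a stopping rule is imposed, however, failure is no longer confined to exceptional matrices.

**Corollary 1.** *For every $N$ there is a neighborhood of (21) in which $\rho>.99$, while $N$ cycles of the MBWP give $\rho(T)<.89$ from every start in $L$.*

*Proof.* The column used in Theorem 2 gives $\rho>.99$ near (21). By rotating, and by adding or deleting zero columns, we may take $r=4$. For (21) no $h_i$ vanishes. The result of $N$ cycles is therefore jointly continuous in $\Sigma$ and the start, at (21) and any start in $L$. At these points $\rho(T)<.887$ by monotonicity. The compactness of $L$ yields the neighborhood. □

A run from $L$ that stops when a cycle reduces $f$ by less than $\delta$ lasts at most $1+\delta^{-1}\sum|\sigma_{ij}|$ cycles. Thus, for every tolerance $\delta>0$, there is an open set of covariance matrices on which every such run stops below .89 although $\rho>.99$.

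Nor does it suffice to number the variables at random before the run. Take a block diagonal matrix with $k$ copies of (21). The blocks are processed independently, and Theorem 2 applies to each block whose variables retain their relative order. All but a fraction $(23/24)^k$ of the numberings therefore fail from every start in $L$.

## 5. The Order of Replacement, and a Version That Converges

In the examples, two variables with zero covariance are visited in succession. We now show that a nonsingular start cannot fail without this feature.

Let a cycle be any fixed list $i_1,\dots,i_p$ that contains every index, with repetitions allowed, and put $i_{p+1}=i_1$. Call the cycle *linked* if $i_k\ne i_{k+1}$ and $\sigma_{i_ki_{k+1}}\ne0$ for all $k$.

**Theorem 4.** *Let $\Sigma$ be positive definite and let the cycle be linked. Let the start be any matrix in $M$ whose rows other than row $i_1$ are linearly independent. Then the MBWP converges to a global minimizer of $f$, and the values $\sigma_{ii}-\gamma_i$ converge to the CMTFA error variances. For such starts in $L$, Bentler's method likewise converges to a minimizer over $L$ and yields the MTFA solution.*

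*Proof.* We first show that rank is preserved and that the divisors cannot degenerate in every late cycle. Just before a replacement of row $i$, let $V$ be the $(n-1)$-dimensional volume spanned by the other rows. Initially $V>0$.

Suppose that $V>0$, and let $j$ be the index that follows $i$. Then $h_i\ne0$, because $\sigma_{ij}\ne0$. The new $t_i$ is $-(\sigma_{ij}/\gamma_i)t_j$ plus a combination of the rows other than $i$ and $j$. The next volume is obtained by substituting this vector for $t_j$, so

$$V_{\rm next}=V\,|\sigma_{ij}|/\gamma_i>0.\tag{25}$$

The iterates are bounded, since $f$ does not increase and $\Sigma$ is positive definite. Hence the volumes and the divisors are bounded above. If the smallest divisor in cycle $N$ tended to zero with $N$, then (25) would make the volumes unbounded. There is thus a $\beta>0$ such that infinitely many cycles have all divisors at least $2\beta$. Call these cycles good.

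Next we prove that the iterates converge, using the standard Łojasiewicz argument [cf. Attouch, Bolte & Svaiter, 2013]. Let $T_N$ be the matrix after cycle $N$. Let $D_N$ be the sum of the lengths of the steps in that cycle, and let $\Gamma_N$ contain the divisor last used for each row. Row $i$ of $(\Sigma_0+\Gamma_N)T_N$ is, up to sign, the change in $h_i$ since row $i$ was last replaced. Hence, for a constant $C_1$,

$$\|(\Sigma_0+\Gamma_N)T_N\|\le C_1D_N.\tag{26}$$

By Lemma 2.1, $D_N\to0$ along the good cycles. Let $\bar T$ be a cluster point of $T_N$ along these cycles. The functions $\gamma_i(T)$ in (3) are continuous, so $\gamma_i(\bar T)\ge2\beta$ for all $i$. The numbers $E_N=f(T_N)-f(\bar T)$ decrease to zero. Choose $\delta>0$ such that (6) and $\gamma_i\ge\beta$ hold within distance $2\delta$ of $\bar T$.

Suppose that $\|T_N-\bar T\|<\delta$ and $p(E_N/\beta)^{1/2}<\delta$. By Lemma 2.1, a step of cycle $N+1$ that begins within distance $2\delta$ of $\bar T$ has length less than $\delta/p$. The whole cycle therefore stays within that distance, and

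$$\beta D_{N+1}^2/p\le E_N-E_{N+1}\le(1-\theta)^{-1}E_N^\theta\left(E_N^{1-\theta}-E_{N+1}^{1-\theta}\right),$$

where the second inequality follows from concavity. By (6) and (26), $E_N^\theta\le CC_1D_N$. The inequality of the arithmetic and geometric means now gives

$$2D_{N+1}\le D_N+K\left(E_N^{1-\theta}-E_{N+1}^{1-\theta}\right),\qquad K=\frac{pCC_1}{\beta(1-\theta)}.\tag{27}$$

Choose a good cycle $N_0$ with $p(E_{N_0}/\beta)^{1/2}<\delta$ and

$$\|T_{N_0}-\bar T\|+D_{N_0}+KE_{N_0}^{1-\theta}<\delta.$$

If $T_{N_0},\dots,T_N$ lie within $\delta$ of $\bar T$, summing (27) gives

$$D_{N_0+1}+\dots+D_{N+1}\le D_{N_0}+KE_{N_0}^{1-\theta},$$

so $T_{N+1}$ lies within $\delta$ as well. By induction, the path has finite length and converges to $\bar T$. The limit $\bar\Gamma$ of $\Gamma_N$ has a positive diagonal and is admissible at $\bar T$. By (26), $S=\Sigma_0+\bar\Gamma$ satisfies $S\bar T=0$.

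It remains to show that $S$ is Gramian. A replacement changes coordinate $i$ of each column $x$ of $T$ into $-(\Sigma_0x)_i/\gamma_i$. With the divisors of cycle $N$ regarded as constants, these operations compose to a linear map $P_N$ with $T_N=P_NT_{N-1}$. The maps $P_N$ converge to the map $P$ of Lemma 2.4.

If $S$ were not Gramian, that lemma would provide $N_1\ge2$ and $x$ with $P_N\cdots P_{N_1}x$ unbounded. By (25), the rows of $T_{N_1-1}$ other than row $i_1$ are independent. Hence some vector $y$ makes $T_{N_1-1}y$ agree with $x$ outside coordinate $i_1$. That coordinate is overwritten first, so

$$T_Ny=P_N\cdots P_{N_1}x\qquad(N\ge N_1).$$

This contradicts the boundedness of $T_N$. Thus $S$ is Gramian, and Lemma 2.2 gives the result for the MBWP.

For Bentler's method, replace $M$ by $L$ and call every diagonal $\Gamma$ admissible. The second term of (4) vanishes, (5) becomes an equality, and (2) holds on $L$ for the MTFA solution. The lemmas and the argument above then apply unchanged. □

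The natural order is linked whenever $\sigma_{12},\sigma_{23},\dots,\sigma_{n1}$ are nonzero. The zero covariance in Theorems 2 and 3 is therefore indispensable. So is the fourth variable.

**Corollary 2.** *If $\Sigma$ is positive definite and $n\le3$, then under the MBWP in natural order $\rho(T)\to\rho$ from every nonsingular start in $M$.*

*Proof.* If $n=3$ and no covariance vanishes, Theorem 4 applies. If at most one covariance is nonzero, it applies to the correlated pair, if there is one, and any other row is optimal once normalized.

In the remaining case, variable $i$ is correlated with $j$ and $k$, while $\sigma_{jk}=0$. By reflecting variables together with their rows, which preserves $f$, we may assume that $\sigma_{ij},\sigma_{ik}<0$. Once row $i$ has been replaced and the other two have followed, we have $T=xz'$ with $|z|=1$ and all entries of $x$ at least one. This form persists and keeps the divisors bounded away from zero.

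By Lemma 2.1 the steps tend to zero. A cluster point therefore has an admissible $\Gamma$ with $Sx=0$. For every vector $y$,

$$y'Sy=\sum_{\mu<\nu}(-\sigma_{\mu\nu})x_\mu x_\nu\left(\frac{y_\mu}{x_\mu}-\frac{y_\nu}{x_\nu}\right)^2\ge0,$$

and Lemma 2.2 applies. □

Theorem 4 also supplies a remedy for every positive definite $\Sigma$. Join two variables by an edge if their covariance is nonzero. The CMTFA problem splits over the connected components of this graph, and an isolated variable consists entirely of error. In a component of $k\ge2$ variables, a walk around a spanning tree is a linked cycle of $2k-2$ replacements. For (21), the order $1,3,2,4$ already suffices. Started from the identity matrix and run along such cycles, the MBWP always converges to the g.l.b. The replacement formula is unchanged, and a cycle has fewer than twice as many steps as before. The guarantee does require a starting rank of at least $k-1$ in each component, and we make no claim for the smaller ranks often used in practice.
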